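# A Short Analysis of Primal-Dual Algorithms for Quasi-Bipartite Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Melkonian showed that a primal-dual algorithm for the directed Steiner tree problem has approximation factor $k$ on quasi-bipartite graphs with $k$ terminals. We give a simpler proof. A minimal solution in such a graph is covered by $k$ paths of at most two arcs, and a path that short cannot enter any node set twice. The argument uses nothing about the sets whose dual variables are raised. Hence, on quasi-bipartite graphs, the factor $k$ holds for every rule of choosing violated sets and every order of deleting redundant arcs. On the same graphs we obtain the factor $k/\lambda$ for the interior-point version with saturation level $\lambda$.

(*Keywords:* Directed Steiner tree; Quasi-bipartite graph; Approximation algorithm; Primal-dual algorithm)

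## 1. Introduction

The analysis of a primal-dual algorithm for network design usually comes down to counting the solution arcs that enter the node sets chosen by the algorithm. The count normally depends on the structure of those sets. In this paper we revisit a directed problem for which that structure can be ignored.

An instance of the *directed Steiner tree problem* (DST) consists of a directed graph $G=(V,E)$ with arc costs $c_e\ge 0$, a root $r$, and a set $T\subseteq V-\{r\}$ of $k\geq 1$ terminals, each reachable from $r$. Write $\delta^-(S)$ for the set of arcs with tail outside $S$ and head in $S$, and let $\rho=\{S\subseteq V-\{r\}: S\cap T\ne\emptyset\}$. The problem is

$$
(IP)\qquad \min \sum_{e\in E}c_ex_e\quad\text{s.t.}\quad \sum_{e\in\delta^-(S)}x_e\ge 1\ \ (S\in\rho),\qquad x_e\in\{0,1\}\ \ (e\in E).
$$

An arc set is feasible exactly when it contains a path from $r$ to each terminal. We denote the optimal value by OPT. Nodes outside $T\cup\{r\}$ are *non-terminals*, and $G$ is *quasi-bipartite* if no arc joins two of them.

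Wong [10] gave a dual ascent algorithm for DST that raises one dual variable at a time. Rajagopalan and Vazirani [8] introduced quasi-bipartite graphs for the undirected problem. Melkonian [6] applied the method of Goemans and Williamson [4] to DST and proved that his algorithm has factor $k$ on quasi-bipartite graphs. For these graphs, Hibi and Fujito [5] later obtained the factor $O(\log k)$ by a greedy algorithm, and Friggstad, Könemann and Shadravan [2] obtained it by a primal-dual algorithm. Nutov [7] gave a simple treatment of a more general problem. Friggstad and Mousavi [3] obtained a constant factor when the graph also excludes a fixed minor. These better factors belong to different algorithms. For Melkonian's theorem, the original proof is the only one we know.

Our goal is a simpler proof of that theorem [6, Theorem 2]. The original proof splits each chosen set into a strongly connected component and the non-terminals dangling from it. After setting aside the case of one entering arc, it shows by a redundancy argument that all entering arcs end at dangling nodes. It then shows that these nodes are distinct and lie in a Steiner tree, and counts them by a separate lemma. Finally, the factor $k$ is deduced from the Goemans–Williamson theorem, which relies on reverse deletion and on accounting over the iterations.

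We use instead the fact that *two consecutive arcs cannot enter the same set*. Components, dangling nodes, the case distinction and the redundancy argument then disappear from the proof. Because the resulting bound holds for all node sets, the Goemans–Williamson theorem is not needed either.

The other ingredients are known. Passing to a tree, and noting that a non-terminal in it has a terminal child, are steps taken from [6]. Hibi and Fujito [5] also exploit the fact that each terminal of such a tree is at most two arcs below the root or another terminal. Our final cost estimate is the standard relaxed complementary slackness calculation [1, 4, 9].

Section 2 describes the algorithm and gives the proof. Section 3 treats the interior-point version, and Section 4 lists two questions.

## 2. The Original Primal-Dual Algorithm

We first recall the method, then prove its guarantee, and then show that the guarantee is tight.

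### 2.1 The General Technique

The dual of the linear relaxation of $(IP)$ has a variable $y_S\ge0$ for each $S\in\rho$. Define the value of $y$ and the *load* of an arc $e$ by

$$
c(y)=\sum_{S\in\rho}y_S,\qquad \ell(e)=\sum_{S\in\rho:\ e\in\delta^-(S)}y_S .
$$

The dual program maximizes $c(y)$ subject to $\ell(e)\le c_e$ for all $e\in E$. Every feasible $y$ satisfies $c(y)\le \mathrm{OPT}$, by weak duality. An arc is *saturated* if $\ell(e)=c_e$.

A set $S\in\rho$ is *violated* by $A\subseteq E$ if no arc of $A$ enters it. For each infeasible $A$, let $Violated(A)$ be a nonempty collection of violated sets, chosen by any rule.

**Algorithm 2.1** Primal-Dual

1. Start with $y=0$ and $A=\emptyset$.
2. While $A$ is infeasible, raise the variables $y_S$, $S\in Violated(A)$, at a common rate until some arc $e\notin A$ is saturated, and add $e$ to $A$. (The increase may be zero.)
3. Examine the arcs of $A$ in any order, deleting each one whose removal leaves a feasible set. Return the remaining set $A_f$.

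Each iteration adds a new arc, so the algorithm terminates. The dual solution stays feasible, and all arcs of $A_f$ are saturated. No arc can be removed from $A_f$, since each was indispensable in a superset of $A_f$ when it was examined.

Melkonian's algorithm is the following special case. Consider each strongly connected component of $(V,A)$ that contains a terminal and can be reached neither from $r$ nor from a terminal outside it. The nodes that reach this component in $(V,A)$ form one member of $Violated(A)$. Arcs are deleted in reverse order of addition. Neither choice plays a role below.

**Definition 1** *An arc set $B$ is a* minimal augmentation *of $A$ if $A\cup B$ is feasible and $(A\cup B)-\{e\}$ is infeasible for every $e\in B$.*

In particular, $A_f$ is a minimal augmentation of $\emptyset$.

### 2.2 The Guarantee for Quasi-Bipartite Graphs

For Melkonian's rule, inequality (2) below is Theorem 2 of [6].

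**Theorem 1** *Let $G$ be quasi-bipartite, and let $B$ be a minimal augmentation of $A\subseteq E$. Then*

$$
|\delta^-(S)\cap B|\le k\qquad\text{for every } S\subseteq V. \tag{1}
$$

*Consequently, for infeasible $A$ and any choice of $Violated(A)$,*

$$
\sum_{S\in Violated(A)}|\delta^-(S)\cap B|\le k\cdot|Violated(A)|. \tag{2}
$$

**Proof:** Take a search tree from $r$ in $(V,A\cup B)$ and remove non-terminal leaves until none is left. The resulting tree $H$ is feasible, so it contains $B$ by minimality.

For each terminal $t$, let $P_t$ consist of the last two arcs of the path from $r$ to $t$ in $H$ (or its only arc, if it has just one). Every arc $u\to v$ of $H$ lies in some $P_t$. Indeed, if $v$ is a terminal, take $t=v$. Otherwise take for $t$ any child of $v$, which is a terminal because $G$ is quasi-bipartite.

Two arcs of $P_t$ cannot both enter $S$, since their common node would lie both inside and outside $S$. Thus $B$ is covered by $k$ paths, each with at most one arc in $\delta^-(S)$. This proves (1), and summing gives (2). $\square$

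**Theorem 2** *On quasi-bipartite graphs, for any choice of violated sets and any deletion order, Algorithm 2.1 satisfies*

$$
\sum_{e\in A_f}c_e\le k\cdot c(y)\le k\cdot\mathrm{OPT}.
$$

**Proof:** Apply (1) with $A=\emptyset$ and $B=A_f$ to get

$$
\sum_{e\in A_f}\ell(e)=\sum_{S\in\rho}|\delta^-(S)\cap A_f|\,y_S\le k\cdot c(y)\le k\cdot\mathrm{OPT}. \tag{3}
$$

The left-hand side is the cost of $A_f$, because its arcs are saturated. $\square$

This completes the proof of Melkonian's result. The rest of the paper consists of complements.

**Remark.** Suppose, more generally, that every directed path made of non-terminals has at most $q$ nodes. (This class of graphs is considered in [5].) Descending in $H$ from the head of any arc, we meet a terminal within $q$ steps. So $H$ is covered if $P_t$ consists of the last $q+1$ arcs of the path to $t$, or the whole path if it is shorter. Since no two consecutive arcs enter $S$, Theorems 1 and 2 hold with $k\lceil (q+1)/2\rceil$ in place of $k$.

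### 2.3 A Bad Case Example

For his own rule, Melkonian [6, Section 2.4] gives instances with ratio approaching $k/4$. When arbitrary rules are allowed, the factor $k$ in Theorem 2 is exact.

Take terminals $t_1,\dots,t_k$ and one non-terminal $v$. The arcs are $r\to t_i$ of cost $1$, $v\to t_i$ of cost $0$, and $r\to v$ of cost $1+\epsilon$, where $\epsilon>0$. Let $Violated(A)$ contain a single set, made of $v$ and the terminals not yet reached from $r$.

The first iteration saturates all arcs $r\to t_i$, but not $r\to v$, and all later dual increases are zero. If ties among saturated arcs are broken in favor of arcs entering the chosen set, the algorithm adds exactly the $k$ arcs $r\to t_i$. None of them can be deleted. The output therefore costs $k$, while the tree through $v$ costs $1+\epsilon$.

## 3. The Interior-Point Version

Melkonian [6] also proposes a variant with a parameter $0<\lambda<1$. Step 2 still adds an arc $e$ that would be saturated first. However, the dual variables are raised only until $\ell(e)\ge\lambda c_e$, and are left unchanged if this already holds.

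Theorem 3 of [6] adapts the Goemans–Williamson theorem to this variant for general network design problems, at a loss of $1/\lambda$. We neither use nor reprove that general statement. For quasi-bipartite DST, its conclusion follows directly from (3).

**Theorem 3** *On quasi-bipartite graphs, for any choice of violated sets and any deletion order, the interior-point version satisfies*

$$
\sum_{e\in A_f}c_e\le\frac{k}{\lambda}\cdot c(y)\le\frac{k}{\lambda}\cdot\mathrm{OPT}.
$$

**Proof:** No dual increase goes beyond the first saturation, so $y$ is feasible. Step 3 is unchanged, so $A_f$ is a minimal augmentation of $\emptyset$. Hence (3) holds. Loads never decrease, so $\lambda c_e\le\ell(e)$ for all $e\in A_f$, and the claim follows. $\square$

## 4. Future Directions

Our analysis does not settle the following questions.

- *The exact ratio of Melkonian's rule.* On quasi-bipartite graphs it lies between about $k/4$ and $k$. By Subsection 2.3, a better upper bound must use some property of the rule.

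- *The effect of $\lambda$.* The experiments in [6] often favor the interior-point version, although its proven factor is weaker. Is there a natural class of instances on which some $\lambda<1$ gives an asymptotically better worst-case ratio?

## References

[1] R. Bar-Yehuda, S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, *Journal of Algorithms* 2 (1981) 198–203.

[2] Z. Friggstad, J. Könemann, M. Shadravan, A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs, in *Proceedings of SWAT*, 2016, pp. 3:1–3:11; arXiv:1604.08132.

[3] Z. Friggstad, R. Mousavi, A constant-factor approximation for quasi-bipartite directed Steiner tree on minor-free graphs, arXiv:2111.02572, 2021.

[4] M. X. Goemans, D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM Journal on Computing* 24 (1995) 296–317.

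[5] T. Hibi, T. Fujito, Multi-rooted greedy approximation of directed Steiner trees with applications, *Algorithmica* 74 (2016) 778–786.

[6] V. Melkonian, New primal-dual algorithms for Steiner tree problems, *Computers & Operations Research* 34 (2007) 2147–2167.

[7] Z. Nutov, On rooted $k$-connectivity problems in quasi-bipartite digraphs, arXiv:2009.10160, 2020.

[8] S. Rajagopalan, V. V. Vazirani, On the bidirected cut relaxation for the metric Steiner tree problem, in *Proceedings of SODA*, 1999, pp. 742–751.

[9] V. V. Vazirani, *Approximation Algorithms*, Springer-Verlag, Berlin, 2001.

[10] R. T. Wong, A dual ascent approach for Steiner tree problems on a directed graph, *Mathematical Programming* 28 (1984) 271–287.
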